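\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\gdf}{\mathrm{gdf}}
\newcommand{\Etr}{E_{\mathrm{tr}}}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eex}{E_{\mathrm{ex}}}

\begin{document}

\title{Prediction Errors for Least Squares with Arbitrary Penalties based on Ridge Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with Gaussian noise when the numbers of data and parameters are proportional. The penalty or prior need not be convex, continuous or separable, and replica symmetry is not assumed. For rotation-invariant predictors with a bounded spectrum and no lower outliers, we prove that the error of any global minimizer or posterior sample with bounded risk is spread over the spectrum as in a mixture of ridge regressions. For Gaussian predictors and fits that do not interpolate, one measure then gives the training error, both prediction errors and the generalized degrees of freedom (GDF) per datum. This has two consequences. First, for a bounded parameter domain and a deterministic limit, the averaged series behind the widely applicable information criterion has limiting coefficients with radius of convergence exactly $1/\mathrm{GDF}>1$, and it recovers the extra-sample error. No de Almeida--Thouless condition is needed. Second, when the predictor covariance is known, GDF and the prediction errors can be estimated from a single fit, without refitting, differentiation or knowledge of the penalty. This covers best subset selection. An explicit degenerate case is excluded, and we show that some exclusion is unavoidable.
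\end{abstract}

\section{Introduction}

A fitted model looks better on its training data than on new data. Information criteria correct this optimism by using only the fit at hand. In physical terms they are fluctuation-response relationships: the response of the error to a new observation is inferred from the state reached with the present ones. The classical criteria describe a linear response, which is adequate when the data greatly outnumber the parameters.

Sakata \cite{Sakata} examined what remains of this picture when the two numbers are comparable. Using generalized approximate message passing (GAMP) and the replica method, that work expressed the $C_p$ criterion, the widely applicable information criterion (WAIC) and the leave-one-out cross validation (LOOCV) error through a single susceptibility. It also made a suggestive observation. WAIC is the beginning of a power series, whose radius of convergence is governed by the generalized degrees of freedom (GDF) for the Gaussian likelihood. For ridgeless regression and LASSO, the series stops converging at the de Almeida--Thouless (AT) instability.

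These calculations require a stable fixed point of GAMP. Nonconvex penalties can produce many competing minima, and then one susceptibility is not expected to describe the fit. Three questions follow. Is there still a law relating the training and prediction errors? Does the series behind WAIC diverge when stability is lost? Can one fit still reveal its own prediction error?

In this paper, we answer these questions for the Gaussian likelihood, for global minimizers and posterior samples with bounded risk. The basis is a structure theorem for rotation-invariant predictors. Seen through the spectrum of the predictor matrix, every penalty acts as a mixture of ridge penalties, and the weakest ridge in the mixture determines GDF. For Gaussian predictors away from interpolation, this gives equations relating all the errors. The averaged series converges with no stability condition, provided that the domain is bounded and the limit is deterministic. One fit suffices to estimate the prediction error when the covariance is known, apart from a degenerate case.

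Sec.~\ref{sec:overview} recalls the prediction errors and earlier results, and sec.~\ref{sec:setting} gives the setting. The structure theorem is proved in sec.~\ref{sec:mixture}. Sec.~\ref{sec:gauss} treats Gaussian predictors and the series, and sec.~\ref{sec:single} treats estimation from a single fit. Sec.~\ref{sec:summary} concludes.

\section{Prediction errors and their estimators}
\label{sec:overview}

The data are generated as
\begin{equation}
y=Ax^0+\sigma\eps,\qquad A=F/\sqrt N\in\mathbb{R}^{M\times N},\qquad \eps\sim\mathcal N(0,I_M),
\end{equation}
where $\sigma>0$ is fixed, $x^0$ is deterministic, and $\eps$ is independent of the predictor matrix $F$. For a coefficient $x$ we write $u=x-x^0$ and $r=y-Ax=\sigma\eps-Au$. The estimate $\widehat x$ is obtained from an objective or from a posterior distribution,
\begin{equation}
H(x)=\tfrac12|y-Ax|^2+h(x),\qquad p_\beta(dx)\propto e^{-\beta|y-Ax|^2/2}\pi(dx).
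\end{equation}
The penalty $h:\mathbb{R}^N\to(-\infty,\infty]$ and the prior $\pi$ do not depend on the data, and $p_\beta$ is assumed proper. We refer to minimization of $H$ as $\beta=\infty$.

\subsection{Extra-sample and in-sample prediction errors}

\begin{dfn}[Errors and GDF]
With $u$ and $r$ evaluated at $\widehat x$, the training error, the in-sample and extra-sample prediction errors, and the realized GDF are
\begin{equation}
\Etr=\frac{|r|^2}{M},\quad \Ein=\sigma^2+\frac{|Au|^2}{M},\quad \Eex=\sigma^2+\frac{|u|^2}{N},\quad \gdf=\frac{\eps^\top Au}{\sigma M}.
\end{equation}
\end{dfn}

These squared errors are twice those of \cite{Sakata}. The test predictor in $\Eex$ has identity covariance. The mean of $\gdf$ is the covariance penalty of \cite{Ye,Efron}. For independent standardized predictors, GAMP leads to the relationship
\begin{equation}
\Eex\simeq\frac{\Etr}{(1-\gdf)^2}.
\label{eq:gcv}
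\end{equation}

\subsection{Functional cumulants and WAIC}

Following \cite{Watanabe,Sakata}, we change the weight of one datum from $1$ to $1+\eta$ and set
\begin{equation}
\mathcal T(\eta)=\frac1M\sum_{\mu=1}^M
\begin{cases}
\beta^{-1}\ln\int e^{-\eta\beta r_\mu^2/2}\,dp_\beta,&\beta<\infty,\\
\min H-\min\,(H+\eta r_\mu^2/2),&\beta=\infty.
\end{cases}
\label{eq:T}
\end{equation}
The derivatives at zero are the functional cumulants, and the second one is the functional variance. The value $-\mathcal T'(-1)$ is half the squared LOOCV error of the minimizer or posterior sample. Its first-order approximation $-\mathcal T'(0)+\mathcal T''(0)$ is WAIC for that estimate.

\subsection{Earlier results}

For convex penalties, under suitable conditions, rigorous versions of (\ref{eq:gcv}) and of related estimates are available \cite{BEM,RM,Bellec1,Bellec2}. They use derivatives of the fit. For rotation-invariant predictors, vector AMP represents a convex fit by one effective ridge regression \cite{VAMP,GAK}.

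For nonconvex penalties, the replica symmetric formula is proved in \cite{Vilucchio} for separable problems with Lipschitz proximal maps, under a stability condition. State evolution for vector AMP is extended to discontinuous proximal maps in \cite{Liu}. That result describes the iterates of an algorithm, which need not approach a global minimizer. The approximate LOOCV formula of \cite{OS} was observed to become unstable when many solutions coexist. Broken replica symmetry is studied in \cite{MZ} for multi-index models, and by the replica method in \cite{Bereyhi} for penalized least squares. The free energy of orthogonally invariant Ising spin glasses at all temperatures is obtained in \cite{OpenAI}.

For best subset selection, GDF differs from the number of selected variables because the fit jumps \cite{Tibshirani,Mikkelsen}. It can be estimated by refitting on randomized responses \cite{Ye,Tian}.

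\section{Our purpose and problem setting}
\label{sec:setting}

We look for statements that hold for every penalty, without solving the associated spin-glass problem. Under the assumptions below, the contributions are as follows.
\begin{itemize}
\item The spectrum of the estimation error is a ridge mixture (Theorem~\ref{thm:mixture}).
\item For Gaussian predictors, (\ref{eq:gcv}) is replaced by exact equations involving a distribution of leverages. Its right-hand side is always an asymptotic upper bound (Theorem~\ref{thm:state}).
\item For a bounded domain and a deterministic limit, the averaged functional cumulants are given by the moments of this distribution. This determines the radius of convergence (Theorem~\ref{thm:series}).
\item With known covariance, and outside explicit degenerate cases, one fit determines GDF and the prediction errors (Theorems~\ref{thm:residual} and~\ref{thm:closed}).
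\end{itemize}

\subsection{Problem setting}

We take $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The objects $x^0$, $h$ and $\pi$ may depend on $N$ in any way.
\begin{description}
\item[A1] $AO$ has the law of $A$ for every orthogonal $O$. The eigenvalues $w_1,\dots,w_N$ of $A^\top A$ lie in a fixed interval $[0,W]$ with probability tending to one. In probability, their empirical law converges to a deterministic $\rho$, and $\min_iw_i\to w_-=\min\operatorname{supp}\rho$.
\item[A2] For some $\delta_N\to0$, either $H(\widehat x)\le\inf H+\delta_NN<\infty$, or the law of $\widehat x$ given the data is at most $e^{\delta_NN}p_\beta$ for a fixed $\beta\in(0,\infty)$.
\item[A3] $\Eex$ is bounded in probability.
\end{description}
From sec.~\ref{sec:gauss} on we also assume the following.
\begin{description}
\item[A4] The entries of $F$ are independent standard Gaussians, and $1/\Etr$ is bounded in probability.
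\end{description}
Gaussian predictors satisfy A1, with $\rho$ the Marchenko--Pastur law. The condition on $\Etr$ excludes interpolation. It is automatic for $\alpha>1$, by comparison with ordinary least squares.

Gaussian rows with an invertible covariance $\Sigma$ are covered by replacing $F$ with $F\Sigma^{-1/2}$ and $x$ with $\Sigma^{1/2}x$, since this changes only the penalty or prior. Knowledge of $\Sigma$ is needed only to compute the estimators of sec.~\ref{sec:single}.

\section{Ridge mixtures for arbitrary penalties}
\label{sec:mixture}

We write $\sP(f)=\int f\,d\sP$, and describe $u=\widehat x-x^0$ by two measures on the spectrum:
\begin{equation}
\sP_N(f)=\frac1Nu^\top f(A^\top A)u,\qquad \sC_N(f)=\frac1N\eps^\top Af(A^\top A)u.
\end{equation}

\begin{dfn}[Ridge mixture]
Let $\lambda_0\ge-w_-$ and $c,\theta\ge0$, with $\theta=0$ unless $\lambda_0=-w_-$. Let $v\ge0$ be nonincreasing on $(\lambda_0,\infty)$, and put $\nu=c\delta_{\lambda_0}+v(\lambda)d\lambda$. A pair of finite measures of the form
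\begin{equation}
\sP=\left[\frac{\sigma^2w}{(w+\lambda_0)^2}+\int\frac{\nu(d\lambda)}{(w+\lambda)^2}\right]\rho+\theta\delta_{w_-},\qquad \sC=\frac{\sigma w}{w+\lambda_0}\,\rho
\label{eq:mixture}
\end{equation}
is a ridge mixture. Fractions with numerator proportional to $w$ are zero at $w=0$. We also include the case $\lambda_0=\infty$, meaning that $\sC=0$ and $\sP$ is a multiple of $\rho$.
\end{dfn}

Ridge regression with parameter $\lambda_0>0$ gives $v=0$ and $c=\lambda_0^2\lim|x^0|^2/N$. A sample from the corresponding Gaussian posterior gives $v=1/\beta$.

\begin{thm}
\label{thm:mixture}
Under A1--A3, the sequence $(\sP_N,\sC_N)$ is tight, and every limit in distribution along a subsequence is almost surely a ridge mixture.
\end{thm}

The proof realizes each limit point approximately by an auxiliary Gibbs measure. A small perturbation makes the overlaps of that measure ultrametric. Invariance under rotations then gives equations that can be solved without reference to the penalty. The perturbation is applied only to the auxiliary measure, so the theorem concerns the original estimate.

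\subsection{Localization at a limit point}

On an enlarged probability space, choose a singular value decomposition of $A$ whose right factor $O$ is Haar distributed on $SO(N)$ and independent of the other factors. Let $\xi_i$ be the components of $\eps$ along the left singular vectors, completed by independent standard Gaussians if $N>M$. Given the data, the added randomness is independent of $\widehat x$. With $z=O^\top u$, the loss is, up to a constant,
\[
\mathcal H_0(z)=\sum_{i=1}^N\left(\tfrac12w_iz_i^2-\sigma\sqrt{w_i}\,\xi_iz_i\right).
\]
Define the measures
\[
\sR_{z,z'}=\frac1N\sum_iz_iz_i'\delta_{w_i},\qquad \sX_z=\frac1N\sum_i\xi_iz_i\delta_{w_i}.
\]
At the point $\widehat z$ corresponding to $\widehat x$, we have $\sP_N=\sR_{\widehat z,\widehat z}$ and $\sC_N=\sqrt w\,\sX_{\widehat z}$.

Let $\mathcal F=\{f_1=1,f_2,\dots\}$ be uniformly dense in the continuous functions $[0,W]\to[0,1]$ and closed under midpoints. Put
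\[
S(z)=\big(2^{-k}\sR_{z,z}(f_k),\,2^{-k}\sX_z(f_k)\big)_{k\ge1}\in\ell^2.
\]
Pairs of measures with a given bound on their total variation form a compact set, on which this embedding induces the weak topology. We identify a pair with its image. Tightness follows from A3 and the Cauchy--Schwarz inequality.

Fix a point $S_0$ in the support of a subsequential limit law of $S(\widehat z)$. It suffices to show that $S_0$ gives a ridge mixture. Take $L$ larger than the mass of its first component, and let $\mathcal B=\{|u|^2\le LN\}$. With $\psi(S)=\sqrt{1+|S|^2}-1$, we consider
\begin{equation}
\mathcal H(z)=\mathcal H_0(z)+N\tau\psi(S(z)-S_0)+N\psi(S(z)-S_*).
\label{eq:pinned}
\end{equation}

\begin{lem}
\label{lem:local}
For each $\tau\in(0,1)$ there are a finite $\beta$, a pair $S_*$ with $|S_*-S_0|\le\tau$, and, along a subsequence, deterministic spectra converging to $\rho$ and finite measures $\pi_N$ on $\mathcal B$, with the following property. For each $\delta>0$, with probability tending to one, the Gibbs measure proportional to $e^{-\beta\mathcal H(O^\top u)}\pi_N(du)$ gives exponentially small mass to $\{|S-S_*|\ge\delta\}$.
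\end{lem}

\begin{proof}
For a small $\delta_1>0$, the event $\mathcal E=\{|S(\widehat z)-S_0|<\delta_1\}$ implies $\widehat x-x^0\in\mathcal B$, and its probability is bounded below along the subsequence. By A1 we can condition on spectra in $[0,W]$ converging to $\rho$ so that this remains true.

Let $\langle\cdot\rangle_0$ be the Gibbs average without the last term of (\ref{eq:pinned}). We first arrange that $\langle\I(|S-S_0|\ge\tau)\rangle_0=o(1)$ with probability bounded below. Note that $\psi(S)\le|S|$, and that $\psi(S)\ge\tau^2/3$ for $|S|\ge\tau$.

In the posterior case of A2, keep $\beta$ and let $\pi_N$ be the prior of $u$ restricted to $\mathcal B$. With probability bounded below, the restricted posterior gives mass at least $e^{-o(N)}$ to $\{|S-S_0|<\delta_1\}$. The average in question is then at most $\exp\{-\beta N(\tau^3/3-\delta_1)+o(N)\}$, and we take $\delta_1<\tau^3/3$.

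In the minimization case, divide $\mathcal B$ into at most $(C/\delta_1)^N$ cells of diameter at most $\delta_1\sqrt N$. In each cell on which $h(x^0+\cdot)$ is not identically infinite, choose a point $u_j$ within $1$ of its infimum. Put $\pi_N=\sum_je^{-\beta h(x^0+u_j)}\delta_{u_j}$. On $\mathcal E\cap\{|\xi|^2\le2N\}$, the point in the cell of $\widehat x$ satisfies
\[
H+N\tau\psi(S-S_0)\le\inf H+(C\delta_1+o(1))N,
\]
where $C$ depends only on $L,W,\sigma$. Every point with $|S-S_0|\ge\tau$ has value at least $\inf H+N\tau^3/3$. The average is therefore at most
\[
(C/\delta_1)^N\exp\{-\beta N(\tau^3/3-C\delta_1-o(1))\}.
\]
We take $\delta_1$ small and then $\beta$ large.

In both cases, a subsequential limit law of $S$ under $\E\langle\cdot\rangle_0$ charges the closed ball of radius $\tau$ about $S_0$. Choose $S_*$ in that ball and in the support of the law, and set
\[
Z_N=N^{-1}\ln\langle e^{-\beta N\psi(S-S_*)}\rangle_0\le0.
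\]
For every $\delta>0$, we have $Z_N\ge-\beta\delta-o(1)$ with probability bounded below.

On $\mathcal B$, both Hamiltonians have $z$-gradient $O(\sqrt N+|\xi|)$ and $\xi$-gradient $O(\sqrt N)$. The Gaussian Poincar\'e inequality, and that of $SO(N)$ with constant $O(1/N)$, show that both log-partition functions have variance $O(N)$. Hence $Z_N\to0$ in probability. Finally, the Gibbs mass of $\{|S-S_*|\ge\delta\}$ is at most $\exp\{-N(\beta(\sqrt{1+\delta^2}-1)+Z_N)\}$.
\end{proof}

Until sec.~\ref{sec:closure} we fix $\tau$ and write $S_*=(\sP,\sX)$ and $Q=\sP(1)$. The chain rule gives
\begin{equation}
\partial_{z_i}\mathcal H=a_z(w_i)z_i-b_z(w_i)\xi_i,\qquad \partial_{\xi_i}\mathcal H=-b_z(w_i)z_i.
\label{eq:grad}
\end{equation}
Here $a_z-w$ and $b_z-\sigma\sqrt w$ are series in $2^{-k}f_k$, whose coefficients are fixed multiples of the partial derivatives of $\tau\psi(\cdot-S_0)+\psi(\cdot-S_*)$ at $S(z)$. They are uniformly bounded. As $S(z)\to S_*$, the functions $a_z,b_z$ converge uniformly to continuous functions $a,b$. Since $\nabla\psi(0)=0$,
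\begin{equation}
|a(w)-w|\le2\tau,\qquad |b(w)-\sigma\sqrt w|\le\tau.
\label{eq:ab}
\end{equation}

\subsection{Ultrametricity and synchronization}

Let $z^1,z^2,\dots$ be independent samples from the Gibbs measure, and put $\sR^{ll'}=\sR_{z^l,z^{l'}}$. Appendix~\ref{app:GG} constructs an independent Gaussian perturbation of $\mathcal H$. In $L^2$, its supremum on $\mathcal B$ is $o(N)$ and that of its gradient is $o(\sqrt N)$. The conclusion of Lemma~\ref{lem:local} is thus preserved.

Along a further subsequence the array $(\sR^{ll'})$ converges in law, with $\sR^{ll}=\sP$. By Appendix~\ref{app:GG}, the limit obeys the Ghirlanda--Guerra identities
\begin{equation}
n\E[\varphi\,\sR^{1,n+1}(f)^p]=\E[\varphi]\,\E[\sR^{12}(f)^p]+\sum_{l=2}^n\E[\varphi\,\sR^{1l}(f)^p]
\label{eq:GG}
\end{equation}
for all $f\in\mathcal F$, $p\ge1$, $n\ge2$, and continuous functions $\varphi$ of the overlaps of the first $n$ samples.

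We use the following result \cite{Ultra}, \cite[Chapter 2]{Book}. If a bounded, exchangeable, positive semidefinite scalar array $(R^{ll'})$ obeys these identities, then almost surely
\begin{equation}
R^{23}\ge\min(R^{12},R^{13}),\qquad R^{12}\ge0.
\label{eq:ultra}
\end{equation}
These are Panchenko's ultrametricity theorem and Talagrand's positivity principle. They apply to $\sR^{ll'}(f)$ for every $f\in\mathcal F$.

Panchenko's synchronization argument \cite{Multi} now shows that the support of the law of $\sR^{12}$ is a totally ordered set of measures. Suppose instead that it contains $\sR,\sR'$ with $\sR(f)<\sR'(f)$ and $\sR(\tilde f)>\sR'(\tilde f)$ for some $f,\tilde f\in\mathcal F$. Applying (\ref{eq:GG}) to dyadic convex combinations of $f,\tilde f$ extends it to joint moments. Hence the conditional law of $(\sR^{13}(f),\sR^{13}(\tilde f))$ given $\sR^{12}$ dominates half of its unconditional law. With positive probability, therefore,
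\[
\sR^{12}(f)<\sR^{13}(f),\qquad \sR^{12}(\tilde f)>\sR^{13}(\tilde f).
\]
On this event, (\ref{eq:ultra}) forces $\sR^{23}(f)=\sR^{12}(f)$ and $\sR^{23}(\tilde f)=\sR^{13}(\tilde f)$. This violates (\ref{eq:ultra}) for $(f+\tilde f)/2$.

By positivity and Cauchy--Schwarz, $0\le\sR^{12}\le\sP$. We add $0$ and $\sP$ to the support, index its elements by their mass, and interpolate linearly across gaps. This gives an increasing path $(\sR_q)_{0\le q\le Q}$ of measures, Lipschitz in total variation, with
\begin{equation}
\sR^{ll'}=\sR_{q^{ll'}}=\int_0^Q\I(q^{ll'}>s)\,d\sR_s,\qquad q^{ll'}=\sR^{ll'}(1).
\label{eq:path}
\end{equation}
Let $\zeta$ be the distribution function of $q^{12}$. Let $\mathcal Q$ be the support of $q^{12}$ together with $Q$, and put $q_0=\min\mathcal Q$. The susceptibility at level $q$ is the measure
\begin{equation}
\chi_q=\beta\int_q^Q\zeta(s)\,d\sR_s.
\end{equation}
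For $q\le q_0$ it equals $\chi_0=\beta\E[\sP-\sR^{12}]$.

\subsection{Fluctuation-response relationships}

We regard a product measure as a measure in $(w,w')$, and write $a'=a(w')$ and $b'=b(w')$.

\begin{lem}
\label{lem:ward}
We have $\sX=b\chi_0$. Moreover, for every $q\in\mathcal Q$,
\begin{multline}
\sR_q\otimes\rho-\rho\otimes\sR_q-(a'-a)\int_0^q(\chi_s\otimes d\sR_s+d\sR_s\otimes\chi_s)\\
=-(b'^2-b^2)\,\chi_0\otimes\chi_0.
\label{eq:ward}
\end{multline}
\end{lem}

\begin{proof}
Gaussian integration by parts in $\xi$ and (\ref{eq:grad}) give
\[
\E\langle\sX_{z^1}(f)\rangle=\beta\E\langle\sR^{11}(b_{z^1}f)-\sR^{12}(b_{z^2}f)\rangle.
\]
The limit is the first claim.

Let $D_{ij}=\sum_l(z_i^l\partial_{z_j^l}-z_j^l\partial_{z_i^l})$ generate a simultaneous rotation of all samples. Invariance of the Haar measure gives, for smooth $\Phi(z^1,z^2)$,
\[
\E\langle D_{ij}\Phi\rangle=\beta\E\Big\langle\Phi\,{\sum_l}'D_{ij}\mathcal H(z^l)\Big\rangle.
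\]
Here $\sum'$ has weights $1,1,-2$ at $l=1,2,3$, and $\mathcal H$ includes the perturbation.

Take $\Phi=z_i^1z_j^2\varphi(q^{12})$. Since $q^{12}$ is rotation invariant, $D_{ij}\Phi=(z_i^1z_i^2-z_j^1z_j^2)\varphi$. Multiply by $f(w_i)\tilde f(w_j)/N^2$ and sum over $i,j$. The perturbation contributes $O(N^{-1/2})$ times the expected supremum of its gradient, which vanishes. By (\ref{eq:grad}), for almost every value $q$ of $q^{12}$, the limit is
\begin{multline}
\sR_q\otimes\rho-\rho\otimes\sR_q\\
=\beta\E\Big[{\sum_l}'\big\{(a'-a)\sR^{1l}\otimes\sR^{2l}-\sR^{1l}\otimes b\sX+b\sX\otimes\sR^{2l}\big\}\,\Big|\,q^{12}=q\Big].
\label{eq:raw}
\end{multline}
By (\ref{eq:GG}), both $\beta\sum'\sR^{1l}$ and $\beta\sum'\sR^{2l}$ have conditional mean $\chi_0$. The last two terms therefore give the right-hand side of (\ref{eq:ward}).

In the first term we substitute (\ref{eq:path}). Let $s\le t<Q$. On $\{q^{23}>t\}$, ultrametricity shows that $q^{13}>s$ if and only if $q>s$. Using (\ref{eq:GG}) again, the conditional mean of $\sum'\I(q^{1l}>s)\I(q^{2l}>t)$ is
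\[
\I(q>t)+\I(q>s)-\I(q>s)\{\I(q>t)+1-\zeta(t)\}=\zeta(t)\I(q>s).
\]
The case $t\le s$ is symmetric. Integrating against $\beta\,d\sR_s\otimes d\sR_t$ gives the integral in (\ref{eq:ward}). Continuity in $q$ extends the identity to the support of $q^{12}$.

For $q=Q$, use $\Phi=z_i^1z_j^1$, for which the weights are $1,-1$ at $l=1,2$. The product term becomes
\[
\beta\E[\sP\otimes\sP-\sR^{12}\otimes\sR^{12}]=\beta\iint\zeta(s\vee t)\,d\sR_s\otimes d\sR_t,
\]
which is the integral in (\ref{eq:ward}) at $q=Q$. The other terms are computed as before.
\end{proof}

The calculation of the product term is the multiplication rule for hierarchical matrices used in the replica method \cite{MP}.

\subsection{Solution of the equations}

\begin{lem}
\label{lem:solve}
Either $\sX=0$ and $\sP=Q\rho$, or there is $\lambda_0$ such that $J=\{a+\lambda_0>0\}$ has $\rho(J)=1$ and, on $J$,
\begin{equation}
\sX=\frac{b}{a+\lambda_0}\rho,\qquad \sP=\left[\frac{b^2}{(a+\lambda_0)^2}+\int\frac{\nu(d\lambda)}{(a+\lambda)^2}\right]\rho.
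\label{eq:tilted}
\end{equation}
Here $\nu=c\delta_{\lambda_0}+v\,d\lambda$, with $c\ge0$ and $v\ge0$ nonincreasing on $(\lambda_0,\infty)$.
\end{lem}

\begin{proof}
If $q_0=Q$, then $\chi_0=0$ and Lemma~\ref{lem:ward} gives the first alternative. Assume $q_0<Q$.

Let $\mathsf E_q$ be the left-hand side of (\ref{eq:ward}), defined for all $q\in[0,Q]$. It is constant on $\mathcal Q$. For $q\in\mathcal Q$ this implies
\[
\int_q^Q\zeta(s)\,d\mathsf E_s=\E[\mathsf E_Q-\mathsf E_{q\vee q^{12}}]=0.
\]
Since $\beta\zeta(s)\,d\sR_s=-d\chi_s$ and $\chi_Q=0$, this is the resolvent identity
\begin{equation}
\chi_q\otimes\rho-\rho\otimes\chi_q=(a'-a)\,\chi_q\otimes\chi_q.
\end{equation}
For $q<Q$ we have $\chi_q(1)>0$, and integration over $w'$ gives
\begin{equation}
(a+\lambda(q))\chi_q=\rho,\qquad \lambda(q)=\frac{1-\chi_q(a)}{\chi_q(1)}.
\label{eq:resolvent}
\end{equation}
Thus $a+\lambda(q)>0$ holds $\rho$-almost everywhere. Also $\lambda(q)$ increases with $q$, because $\chi_q$ decreases. Put $\lambda_0=\lambda(q_0)$ and $\lambda(Q)=\infty$. Then $\chi_q=\rho/(a+\lambda(q))$ on $J$, which proves the formula for $\sX$.

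For $t>0$ let $q(t)=\inf\{s\ge q_0:\beta\zeta(s)\ge1/t\}\wedge Q$, which belongs to $\mathcal Q$. Writing $1/(\beta\zeta)=\int_0^\infty\I(\beta\zeta<1/t)\,dt$, we obtain on $J$
\[
\sP-\sR_{q_0}=-\int_{q_0}^Q\frac{d\chi_s}{\beta\zeta(s)}=\int_0^\infty(\chi_0-\chi_{q(t)})\,dt=\rho\int_{\lambda_0}^\infty\frac{v(\lambda)\,d\lambda}{(a+\lambda)^2}.
\]
Here $v(\lambda)$ is the Lebesgue measure of $\{t:\lambda(q(t))>\lambda\}$, so it is nonincreasing.

It remains to find $\sR_{q_0}$. Substituting (\ref{eq:resolvent}) into (\ref{eq:ward}) at $q_0$ gives
\[
\mathsf V\otimes\chi_0=\chi_0\otimes\mathsf V,\qquad \mathsf V=(a+\lambda_0)\sR_{q_0}-b^2\chi_0.
\]
Hence $\mathsf V=c\chi_0$ for a constant $c$, and $\sR_{q_0}=(b^2+c)(a+\lambda_0)^{-2}\rho$ on $J$.

To see that $c\ge0$, take $f\in\mathcal F$ and a continuous $\phi$. The $f$-weighted overlaps of the vectors $(z_i^l-\phi(w_i)\xi_i)_i$ converge to
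\[
\sR^{ll'}(f)-2\sX(f\phi)+\rho(f\phi^2).
\]
This array is positive semidefinite and differs from $\sR^{ll'}(f)$ by a constant, so (\ref{eq:ultra}) applies to it. Thus $\sR_{q_0}(f)-2\sX(f\phi)+\rho(f\phi^2)\ge0$, and by density this holds for every continuous $f\ge0$. Choose $f$ compactly supported in $J$ with $\rho(f)>0$, and $\phi=b/(a+\lambda_0)$ on its support. The inequality becomes $c\,\rho(f/(a+\lambda_0)^2)\ge0$.
\end{proof}

\subsection{$\tau\to0$ limit}
\label{sec:closure}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Now write $S_0=(\sP,\sX)$. Apply Lemma~\ref{lem:solve} with $\tau=1/n$, and mark the resulting objects with $n$. Then $(\sP_n,\sX_n)\to(\sP,\sX)$. By (\ref{eq:ab}), $a_n\to w$ and $b_n\to\sigma\sqrt w$ uniformly.

If the first alternative occurs infinitely often, we obtain the case $\lambda_0=\infty$. The same holds if $\lambda_{0,n}\to\infty$ along a subsequence. Indeed, the terms containing $b_n$ then vanish, and the integral in (\ref{eq:tilted}) becomes constant in $w$ up to a factor $1+o(1)$.

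Otherwise we may assume $\lambda_{0,n}\to\lambda_0$. Since $\rho(J_n)=1$, we have $\lambda_0\ge-w_-$. The bound $\sP_n(1)\le L$ gives $\nu_n([\lambda_{0,n},\lambda_{0,n}+1])\le C$. By monotonicity,
\[
v_n(\lambda)\le C\max\{1,(\lambda-\lambda_{0,n})^{-1}\}.
\]
By Helly's theorem, a subsequence of $\nu_n$ converges vaguely to a measure $\nu$ of the required form. The tails of the integrals in (\ref{eq:tilted}) are uniformly small, so the densities there converge locally uniformly on $\{w>-\lambda_0\}$. This proves (\ref{eq:mixture}) on that set.

By A1, both measures are supported on $[w_-,W]$. Only the point $w_-$ remains, and only when $\lambda_0=-w_-$. Fatou's lemma shows that $\sP$ dominates the first term in (\ref{eq:mixture}) there, and the excess is $\theta$. It also shows that $\rho(\{w_-\})=0$ if $w_->0$, since $b_n^2/(a_n+\lambda_{0,n})^2$ would otherwise diverge at an atom of $\rho$. Finally, $\sX(f)^2\le\sP(1)\rho(f^2)$ by Cauchy--Schwarz, so $\sX$ is absolutely continuous with respect to $\rho$. Hence $\sC=\sqrt w\,\sX$ has no mass at $w_-$, in agreement with (\ref{eq:mixture}).
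\end{proof}

\section{Prediction errors for Gaussian predictors}
\label{sec:gauss}

\subsection{Equations of state}

For Gaussian predictors we label a ridge parameter by its mean leverage
\[
\ell(\lambda)=\frac1\alpha\int\frac{w}{w+\lambda}\,\rho(dw).
\]
We also put
\begin{equation}
\kappa=\frac NM,\qquad K=\frac{FF^\top}{M},\qquad B_t=(1-t)(1-\kappa t)I_M+tK.
\end{equation}
For $g\in[0,1)$, let $\varpi_g=(1-g)\delta_g+\I(0<\ell<g)\,d\ell$.

\begin{thm}
\label{thm:state}
Assume A2--A4. Every subsequence has a further subsequence with the following property. There are a possibly random $g\in[0,\min(1,\alpha^{-1/2}))$ and a possibly random measure $\omega$ on $[0,g]$ such that, jointly in distribution,
\begin{equation}
\gdf\to g,\quad \Etr\to\int d\omega,\quad \Ein\to\int d\omega+2\sigma^2g,\quad \Eex\to\int\frac{\omega(d\ell)}{(1-\ell)^2}.
\label{eq:state}
\end{equation}
The measure $\omega$ is the sum of a positive atom at $g$ and a nondecreasing density. Jointly with (\ref{eq:state}), for $t$ in a fixed complex disc about zero,
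\begin{align}
\frac1Mr^\top B_t^{-1}r&\to\frac{\sigma^2}{1-t}+\int\frac{(\omega-\sigma^2\varpi_g)(d\ell)}{(1-t\ell)^2},\label{eq:rr}\\
\frac1M\eps^\top B_t^{-1}r&\to\frac{\sigma(1-g)}{(1-t)(1-tg)}.\label{eq:er}
\end{align}
In particular, along the full sequence,
\begin{equation}
\frac{\Etr}{1-\gdf}-o_P(1)\le\Eex\le\frac{\Etr}{(1-\gdf)^2}+o_P(1).
\label{eq:sandwich}
\end{equation}
\end{thm}

\begin{proof}
Take a subsequence along which $(\sP_N,\sC_N)$ converges in law. We use the integrals of Appendix~\ref{app:MP}, where $j(\ell)=\ell^2/(1-\alpha\ell^2)$.

We first exclude $\lambda_0=-w_-$. For $\alpha\ge1$, the noise term in (\ref{eq:mixture}) would have infinite mass, by (\ref{eq:MP1}). For $\alpha<1$, we would have $\lambda_0=0$, and the atom of $\rho$ at zero requires $\int\lambda^{-2}d\nu<\infty$. Since $v$ is nonincreasing, this forces $\nu=0$. The training error would then tend to $\sigma^2-2\sigma\sC(1)/\alpha+\sP(w)/\alpha=0$, contrary to A4.

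If $\lambda_0=\infty$, all the limits hold with $g=0$ and $\omega=(\sigma^2+\sP(1))\delta_0$. Otherwise put $g=\ell(\lambda_0)$. Let $\omega$ be the image of $j(\ell(\lambda))\nu(d\lambda)$ under $\lambda\mapsto\ell(\lambda)$, plus an atom $\sigma^2(1-g)^2/(1-\alpha g^2)$ at $g$. Since $d\ell/d\lambda=-j(\ell)$, its density at $\ell(\lambda)$ is $v(\lambda)$, which is nondecreasing in $\ell$.

We have $\gdf\to\sC(1)/(\sigma\alpha)=g$. By (\ref{eq:MP1}),
\[
\Eex\to\sigma^2+\sigma^2\alpha j(g)+\int\frac{j(\ell)}{(1-\ell)^2}\,d\nu=\int\frac{d\omega}{(1-\ell)^2}.
\]
Equations (\ref{eq:MP2}) and (\ref{eq:MP3}) give $\eps^\top B_t^{-1}\eps/M\to1/(1-t)$ and $\eps^\top B_t^{-1}Au/M\to\sigma g/(1-tg)$, as well as
\[
\frac1Mu^\top A^\top B_t^{-1}Au\to\frac{\sigma^2g}{1-tg}-\frac{\sigma^2\lambda_0j(g)}{(1-tg)^2}+\int\frac{j(\ell)}{(1-t\ell)^2}\,d\nu.
\]
Now substitute $r=\sigma\eps-Au$ and use
\[
-\lambda_0j(g)=\frac{(1-g)^2}{1-\alpha g^2}-(1-g),\qquad \int\frac{d\varpi_g}{(1-t\ell)^2}=\frac{g}{1-tg}+\frac{1-g}{(1-tg)^2}.
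\]
This proves (\ref{eq:rr}) and (\ref{eq:er}). Setting $t=0$ gives $\Etr$ and $\Ein$.

The upper bound in (\ref{eq:sandwich}) follows from $\ell\le g$. For the lower bound, the normalized measure $\omega$ stochastically dominates the uniform law on $[0,g]$, under which $(1-\ell)^{-2}$ has mean $1/(1-g)$.
\end{proof}

The relationship (\ref{eq:gcv}) is thus exact in the limit precisely when $\omega$ is a point mass. In every other case it overestimates the extra-sample error.

\subsection{Convergence of the series expansion}

We average $\mathcal T$ over the data before differentiating. As with GDF, this retains the contribution of jumps of the minimizer.

\begin{thm}
\label{thm:series}
Assume A4. Let $\widehat x$ be a posterior sample, or a minimizer for a lower semicontinuous penalty. Suppose that the prior or the domain of the penalty is confined to $|x-x^0|^2\le LN$ for a fixed $L$, and that $(\sP_N,\sC_N)$ has a deterministic limit in probability. Then $\E\mathcal T$ is analytic near zero and, for every $k\ge1$,
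\begin{equation}
\frac1{k!}\frac{d^k}{d\eta^k}\E\mathcal T(\eta)\Big|_{\eta=0}\to\frac{(-1)^k}{2}\int\ell^{k-1}\omega(d\ell).
\label{eq:cumulants}
\end{equation}
The series $\mathcal T_\infty$ with these coefficients has radius of convergence exactly $1/g>1$, and
\begin{equation}
-\mathcal T_\infty'(-1)=\frac12\sum_{k\ge0}(k+1)\int\ell^k\omega(d\ell)=\frac12\lim\Eex.
\label{eq:sum}
\end{equation}
\end{thm}

\begin{proof}
The matrix $G=(F,\eps)$ is standard Gaussian with $n=N+1$ columns, and $r=G\tilde u$ with $\tilde u=(-u/\sqrt N,\sigma)$ bounded. Put $K_+=GG^\top/M$.

Let $\Xi(G)$ be the posterior mean of $rr^\top$, or its value at a minimizer. In the latter case it is well defined almost everywhere, because $\min H$ is locally Lipschitz in $G$ and has gradient $r\tilde u^\top$ wherever it is differentiable. For orthogonal $U$ we have $\Xi(UG)=U\Xi(G)U^\top$. The Frobenius norm satisfies $\|\Xi\|_F\le CM\|K_+\|$.

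Giving a datum the weight $\gamma=1+\eta$ amounts to multiplying its row by $\sqrt\gamma$. The likelihood ratio for this rescaling in a unit direction $e\in\mathbb{R}^M$ is
\[
\Lambda_\gamma(e)=\gamma^{-n/2}\exp\Big(\frac{\eta M}{2\gamma}e^\top K_+e\Big).
\]
As in the analysis of spiked covariance models \cite{OMH}, we average over uniform $e$. Put $\overline\Lambda=\int\Lambda_\gamma\,de$ and $Y=M\int ee^\top\Lambda_\gamma\,de$. Differentiating (\ref{eq:T}) and using rotation invariance gives
\begin{equation}
-2\frac{d}{d\eta}\E\mathcal T(\eta)=\frac1\gamma\E[\Lambda_\gamma(e_1)\Xi_{11}]=\frac1{\gamma M}\E\operatorname{Tr}(\Xi Y).
\label{eq:LR}
\end{equation}
The right-hand side is analytic on a small complex disc of $\eta$ that does not depend on $N$.

A two-dimensional Gaussian integral gives
\[
\E[\Lambda_\gamma(e)\Lambda_{\bar\gamma}(e')]=\big(1-|\eta|^2(e\cdot e')^2\big)^{-n/2}.
\]
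Since $\sqrt M\,e\cdot e'$ is uniformly sub-Gaussian, on a small enough disc we have $\E|\overline\Lambda|^2\le C$ and $\E\|Y\|_F^2\le CM$. Cauchy's formula then gives $\E\|\partial_\gamma Y\|_F^2\le CM$ on a smaller disc. Also $\E\overline\Lambda=1$.

Integration by parts on the sphere gives
\[
\overline\Lambda I_M-Y+\frac\eta\gamma\Big(K_+Y-M\int(e^\top K_+e)\,ee^\top\Lambda_\gamma\,de\Big)=0.
\]
Moreover, $(e^\top K_+e)\Lambda_\gamma=(\gamma n/M)\Lambda_\gamma+(2\gamma^2/M)\partial_\gamma\Lambda_\gamma$. With $B_+=\gamma(1+\eta n/M)I_M-\eta K_+$, we obtain
\begin{equation}
B_+Y=\gamma\overline\Lambda I_M-\frac{2\eta\gamma^2}{M}\partial_\gamma Y.
\label{eq:Y}
\end{equation}

Outside an exponentially unlikely event, $\|K_+\|\le C$, and then $\|B_+^{-1}\|\le2$ for small $\eta$. By Cauchy--Schwarz, the exceptional event contributes $o(1)$ to (\ref{eq:LR}), and the last term of (\ref{eq:Y}) contributes $O(M^{-1/2})$. Hence (\ref{eq:LR}) equals
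\[
\E\big[\overline\Lambda\,M^{-1}\operatorname{Tr}(\Xi B_+^{-1})\,\I(\|K_+\|\le C)\big]+o(1),
\]
and it is uniformly bounded on the disc.

Since $K_+=K+\eps\eps^\top/M$, the Sherman--Morrison formula with $t=-\eta$ gives
\[
\frac{r^\top B_+^{-1}r}{M}=\frac{r^\top B_t^{-1}r}{M}-t(1-t)\Big(\frac{\eps^\top B_t^{-1}r}{M}\Big)^2+o_P(1)\to\int\frac{\omega(d\ell)}{(1+\eta\ell)^2},
\]
by (\ref{eq:rr}) and (\ref{eq:er}). The limit is deterministic, and the form is bounded on $\{\|K_+\|\le C\}$. As $\overline\Lambda$ has mean one and is bounded in $L^2$, (\ref{eq:LR}) has the same limit. Vitali's theorem gives (\ref{eq:cumulants}).

The measure $\omega$ has an atom at its upper endpoint $g$, so the radius is $1/g$. Equation (\ref{eq:sum}) follows from (\ref{eq:state}).
\end{proof}

When $\omega$ is a point mass, $\mathcal T_\infty$ is the geometric series found in \cite{Sakata}. The radius found there is therefore valid without the stability condition used to derive it. By (\ref{eq:sandwich}), the radius can approach one only if $\Etr/\Eex$ approaches zero. In the setting of Theorem~\ref{thm:series}, the AT instability by itself cannot make the series diverge.

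All terms of (\ref{eq:sum}) are nonnegative, and WAIC corresponds to the first two. For $g>0$, every finite truncation is strictly optimistic.

\section{Approaching the extra-sample error from a single fit}
\label{sec:single}

\subsection{Estimation from the residual}

Expand $B_t^{-1}=\sum_kU_kt^k$. The coefficients are Chebyshev polynomials in $K$:
\[
U_{-1}=0,\qquad U_0=I_M,\qquad U_{k+1}=\{(1+\kappa)I_M-K\}U_k-\kappa U_{k-1}.
\]
The statistic $m_k=r^\top U_kr/M$ requires only $k$ multiplications of a vector by $K$.

\begin{thm}
\label{thm:residual}
Assume A2--A4. Let $\overline m_k$ and $\overline E_{\mathrm{ex}}$ be the limits of $m_k$ and $\Eex$ along a subsequence as in Theorem~\ref{thm:state}. Then, almost surely,
\begin{equation}
\sigma^2=\lim_{k\to\infty}\overline m_k,\qquad \overline E_{\mathrm{ex}}=\sum_{k\ge0}(\overline m_k-\sigma^2)+\sigma^2\frac{1+g}{1-g}.
\label{eq:residual}
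\end{equation}
Unless $g>0$ and $\omega=\sigma^2\varpi_g$ on a neighbourhood of $g$, we also have
\begin{equation}
g=\lim_{k\to\infty}|\overline m_k-\overline m_{k+1}|^{1/k}.
\label{eq:root}
\end{equation}
\end{thm}

\begin{proof}
Put $\varsigma=\omega-\sigma^2\varpi_g$. Comparing coefficients in (\ref{eq:rr}) gives $\overline m_k=\sigma^2+(k+1)\int\ell^kd\varsigma$. Since $g<1$ and $\int(1-\ell)^{-2}d\varpi_g=(1+g)/(1-g)$, we obtain (\ref{eq:residual}).

Equation (\ref{eq:root}) is immediate for $g=0$. For $g>0$, write
\[
\overline m_k-\overline m_{k+1}=\int\{k+1-(k+2)\ell\}\,\ell^k\,\varsigma(d\ell).
\]
For large $k$, the factor in braces is positive and of order $k$, uniformly on $[0,g]$. If $\varsigma$ has an atom at $g$, that atom dominates the integral. Otherwise $\varsigma$ has a monotone density that is not identically zero near $g$. The density then has a strict constant sign on some interval $(g-\delta,g)$. In both cases the $k$-th root tends to $g$.
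\end{proof}

Outside the stated exception, it follows that
\[
\widehat g_k=|m_k-m_{k+1}|^{1/k},\qquad \widehat E_k=\sum_{i<k}(m_i-m_k)+m_k\frac{1+\widehat g_k}{1-\widehat g_k}
\]
are consistent for $\gdf$ and $\Eex$ when $N\to\infty$ and then $k\to\infty$. They use only $F$ and $r$. The exception never occurs when $\omega$ is a point mass.

\subsection{Closed form using the responses}

If the signal strength is bounded, using $y$ and $\widehat x$ as well gives a finite formula. Put
\[
\widehat\sigma^2=\frac{(1+\kappa)|y|^2-y^\top Ky}{M},\qquad \Delta=\frac{y^\top r}{M}-\widehat\sigma^2.
\]
Up to negligible terms, $\widehat\sigma^2$ is the moment estimator of Dicker \cite{Dicker}.

\begin{thm}
\label{thm:closed}
Assume A2--A4, that $|x^0|^2/N$ is bounded, and that $1/|\Delta|$ is bounded in probability. Define
\begin{equation}
\widehat g=1-\frac{y^\top Kr-\kappa\,y^\top r}{M\Delta}.
\label{eq:ghat}
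\end{equation}
Then $\gdf=\widehat g+o_P(1)$, $\Ein=\Etr+2\widehat\sigma^2\widehat g+o_P(1)$, and
\begin{equation}
\Eex=\frac{|\widehat x|^2}{N}-\frac{|y|^2}{M}+\frac{2\,y^\top r}{M(1-\widehat g)}+o_P(1).
\label{eq:Ehat}
\end{equation}
\end{thm}

\begin{proof}
Write $x^0=s\sqrt N\,e$ with $|e|=1$. Put $\eps_1=Fe$, $A_\perp=A(I_N-ee^\top)$ and $p=-u\cdot e/\sqrt N$. The variables $\eps,\eps_1,A_\perp$ are independent, and
\[
y=s\eps_1+\sigma\eps,\qquad r=\sigma\eps+p\eps_1-A_\perp u,\qquad K=K_\perp+\eps_1\eps_1^\top/M,
\]
where $K_\perp$ is a function of $A_\perp$. Write $\simeq$ for equality up to $o_P(1)$. Concentration of quadratic forms gives $|y|^2/M\simeq s^2+\sigma^2$ and $y^\top Ky/M\simeq\kappa(s^2+\sigma^2)+s^2$. Hence $\widehat\sigma^2\simeq\sigma^2$.

We claim that, for $V=I_M$ and $V=K_\perp$,
\begin{equation}
D:=r^\top V(\sigma\eps_1-p\eps)=o_P(N).
\label{eq:D}
\end{equation}
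For a fixed small $\vartheta$, the transformation
\[
(\eps,\eps_1)\mapsto\big(\cos(\vartheta V)\eps+\sin(\vartheta V)\eps_1,\ \cos(\vartheta V)\eps_1-\sin(\vartheta V)\eps\big)
\]
preserves the law of the data. With probability tending to one, it changes $|r|^2/2$ by $\vartheta D$ with an error of at most $C\vartheta^2N$, uniformly on a ball $|u|^2\le LN$. The infimum of $H$ and the log-partition function, restricted to this ball, have variance $O(N)$ by the Gaussian Poincar\'e inequality. They therefore change by $o_P(N)$.

For a near-minimizer in the ball, this implies $\vartheta D\ge-2C\vartheta^2N$ with probability tending to one. In the posterior case, Markov's inequality shows that the opposite event in the ball has exponentially small posterior mass, so A2 gives the same conclusion. Use both signs of $\vartheta$, let $\vartheta\to0$, and then let $L\to\infty$ using A3. This proves (\ref{eq:D}).

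Abbreviate $\gdf$ by $g$. The first two coefficients of (\ref{eq:er}) give
\[
\eps^\top r/M\simeq\sigma(1-g),\qquad \eps^\top(K-\kappa I_M)r/M\simeq-\sigma g(1-g).
\]
Here $K$ may be replaced by $K_\perp$, since $\eps^\top\eps_1=o_P(M)$. Then (\ref{eq:D}) gives
\[
\eps_1^\top r/M\simeq p(1-g),\qquad \eps_1^\top(K-\kappa I_M)r/M\simeq-pg(1-g)+p(1-g).
\]
Combining these,
\[
\frac{y^\top r}{M}\simeq(1-g)(\sigma^2+sp),\qquad \frac{y^\top(K-\kappa I_M)r}{M}\simeq(1-g)\Big(\frac{y^\top r}{M}-\sigma^2\Big).
\]
The second relation gives $\widehat g\simeq g$, and the claim for $\Ein$ follows from (\ref{eq:state}). The first relation, together with the identity
\[
\Eex=|\widehat x|^2/N-(s^2+\sigma^2)+2(\sigma^2+sp),
\]
gives (\ref{eq:Ehat}), because $1/(1-g)$ is bounded in probability by Theorem~\ref{thm:state}.
\end{proof}

As an example, consider best subset selection with $k\le N$ variables, for $\alpha>1$ and bounded $|x^0|^2/N$. Assumptions A2 and A4 hold. So does A3, because $|r|\le|y|$ and $w_->0$. The residual is orthogonal to the fit, so $\Delta=\Etr-\widehat\sigma^2$.

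If $x^0$ has at most $k$ nonzero components, comparison with a fixed set of $k$ variables containing them gives $\Etr\le\sigma^2(1-k/M)+o_P(1)$. When $k/M$ is also bounded below, all the hypotheses hold. Then (\ref{eq:ghat}) consistently estimates the degrees of freedom per datum, including the cost of the search.

\subsection{Necessity of an exception}

\begin{prop}
No sequence of functions of $(F,y,\widehat x)$ estimates $\Eex$ consistently for all problems satisfying A2--A4 with bounded $|x^0|^2/N$.
\end{prop}

\begin{proof}
Draw $x^0$ from $\mathcal N(0,I_N)$. In the first problem, $\widehat x$ is a posterior sample for this prior at $\beta=\sigma^{-2}$. In the second, the penalty is zero at $x^0$ and infinite elsewhere, so $\widehat x=x^0$. For almost every sequence $x^0$, both problems satisfy the hypotheses.

By Bayes' rule, which is the Nishimori identity here, $(F,y,\widehat x)$ has the same law in the two problems after averaging over $x^0$. The extra-sample errors tend to
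\[
\sigma^2+2\sigma^2\int\frac{\rho(dw)}{w+\sigma^2}\qquad\text{and}\qquad\sigma^2,
\]
respectively. By dominated convergence, a consistent estimator would converge in probability to both numbers.
\end{proof}

In the first problem, $\omega=\sigma^2\varpi_g$ and $\Delta\to0$. It thus lies in the exceptional cases of both theorems.

\section{Summary and Conclusion}
\label{sec:summary}

We proved that, under A1--A3, least squares with an arbitrary penalty or prior has the error spectrum of a mixture of ridge regressions. For Gaussian predictors away from interpolation, the single leverage of the GAMP description becomes a measure $\omega$. Its mass is the training error, its upper endpoint is GDF, and the integral of $(1-\ell)^{-2}$ is the extra-sample error. For a bounded domain and a deterministic limit, its moments give the averaged functional cumulants, whose series converges without a stability condition. With known covariance, one fit determines the prediction errors outside explicit degenerate cases.

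The results give the form of $\omega$ but not its value for a particular penalty, and they give no rate of convergence. They concern near-global minimizers and posterior samples, so they do not cover a local minimum whose objective is higher by order $N$. The proof also uses the quadratic loss in an essential way. A corresponding law for other generalized linear models remains open.

\appendix

\section{Perturbation for the Ghirlanda--Guerra identities}
\label{app:GG}

We adapt the standard construction \cite[Chapter 3]{Book}. Enumerate the pairs $(f,p)\in\mathcal F\times\{1,2,\dots\}$ by an index $k\ge p$. Let $\Gamma_k(z)$ be the contraction of an independent standard Gaussian $p$-tensor with $p$ copies of the vector $(\sqrt{f(w_i)}\,z_i/\sqrt{LN})_i$. Its covariance is $(\sR_{z,z'}(f)/L)^p$. We add
\[
N^{1/3}\sum_k2^{-k}t_k\Gamma_k(z),\qquad t_k\in[0,3],
\]
to $-\beta\mathcal H$.

A net argument bounds the injective norm of each tensor by $Cp\sqrt N$ in $L^2$. The supremum of the perturbation on $\mathcal B$ is therefore $O(N^{5/6})$, and that of its gradient is $O(N^{1/3})$. The Poincar\'e inequalities used in Lemma~\ref{lem:local}, now applied also to the tensors, show that the log-partition function $\ln Z$ has variance $O(N)$, uniformly in $(t_k)$.

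Fix $k$ and regard $\Theta=N^{-2/3}\ln Z$ as a convex function of $t=t_k$. We have
\[
\Theta'=2^{-k}N^{-1/3}\langle\Gamma_k\rangle,\qquad \Theta''=4^{-k}\langle(\Gamma_k-\langle\Gamma_k\rangle)^2\rangle.
\]
Gaussian integration by parts bounds $\E\Theta'$, so $\int_1^2\E\Theta''\,dt=O(1)$. For $0<\delta<1$ and $t\in[1,2]$, convexity gives
\[
\E|\Theta'(t)-\E\Theta'(t)|\le\E\Theta'(t+\delta)-\E\Theta'(t-\delta)+C\delta^{-1}N^{-1/6}.
\]
The integral over $[1,2]$ is $O(\delta+\delta^{-1}N^{-1/6})$. Consequently,
\[
N^{-1/3}\,\E\big\langle|\Gamma_k-\E\langle\Gamma_k\rangle|\big\rangle\to0
\]
on average over independent uniform parameters in $[1,2]$. Truncate these quantities at one and sum them with weights $2^{-k}$. This shows that the parameters can be chosen deterministically, depending on $N$, so that the convergence holds for every $k$.

For a bounded function $\varphi$ of the overlaps of $n$ samples, we then have
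\[
\E\langle\varphi\,\Gamma_k(z^1)\rangle-\E\langle\varphi\rangle\,\E\langle\Gamma_k\rangle=o(N^{1/3}).
\]
Integration by parts gives
\[
\E\langle\varphi\,\Gamma_k(z^1)\rangle=\frac{N^{1/3}t_k}{2^kL^p}\,\E\Big\langle\varphi\Big(\sum_{l=1}^n\sR^{1l}(f)^p-n\sR^{1,n+1}(f)^p\Big)\Big\rangle.
\]
The same formula with $\varphi=1$ and $n=1$ gives $\E\langle\Gamma_k\rangle$. Since $\sR^{11}\to\sP$, the self-overlaps cancel, and (\ref{eq:GG}) follows.

\section{Integrals for the Marchenko--Pastur law}
\label{app:MP}

Put $k_\lambda=1/(w+\lambda)$ for $\lambda>-w_-$. The Marchenko--Pastur equation for $s=\rho(k_\lambda)$ is $1/s=\lambda+\alpha/(1+s)$. Since $\alpha\ell=1-\lambda s$, it gives
\[
s=\frac{\ell}{1-\ell},\qquad \lambda=\frac{(1-\ell)(1-\alpha\ell)}{\ell},\qquad \frac{d\ell}{d\lambda}=-j(\ell)=-\frac{\ell^2}{1-\alpha\ell^2}.
\]
Thus $\ell$ maps $(-w_-,\infty)$ decreasingly onto $(0,\min(1,\alpha^{-1/2}))$. Differentiating $s$ and $\ell$ gives
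\begin{equation}
\rho(k_\lambda^2)=\frac{j(\ell)}{(1-\ell)^2},\qquad \rho(wk_\lambda^2)=\alpha j(\ell).
\label{eq:MP1}
\end{equation}
For two parameters $\lambda,\lambda'$ with leverages $\ell,\ell'$,
\[
\frac1\alpha\rho(wk_\lambda k_{\lambda'})=\frac{\ell-\ell'}{\lambda'-\lambda}=\frac{\ell\ell'}{1-\alpha\ell\ell'}.
\]
For small $t>0$, take $\ell'=t/\alpha$. The scalar function $B_t(w)=(1-t)(1-t/\alpha)+tw/\alpha$ equals $\ell'/k_{\lambda'}$. Therefore
\begin{equation}
\frac1\alpha\rho\Big(\frac{w}{B_t}\Big)=1,\qquad \frac1\alpha\rho\Big(\frac{wk_\lambda}{B_t}\Big)=\frac{\ell}{1-t\ell},\qquad \frac1\alpha\rho\Big(\frac{wk_\lambda^2}{B_t}\Big)=\frac{j(\ell)}{(1-t\ell)^2}.
\label{eq:MP2}
\end{equation}
The third identity is the derivative of the second in $\lambda$.

Finally, $(1-t)(1-\kappa t)B_t^{-1}=I_M-tKB_t^{-1}$. Taking the trace and using the first identity gives
\begin{equation}
\frac1M\eps^\top B_t^{-1}\eps=\frac1M\operatorname{Tr}B_t^{-1}+o_P(1)\to\frac1{1-t}.
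\label{eq:MP3}
\end{equation}
These formulas extend by analyticity to a complex disc on which $B_t(w)$ does not vanish for $w\in[0,W]$.

\begin{thebibliography}{99}
\bibitem{Sakata} Sakata A 2022 Prediction errors for penalized regressions based on generalized approximate message passing, arXiv:2206.12832
\bibitem{Ye} Ye J 1998 On measuring and correcting the effects of data mining and model selection \emph{J. Am. Stat. Assoc.} \textbf{93} 120
\bibitem{Efron} Efron B 2004 The estimation of prediction error: covariance penalties and cross-validation \emph{J. Am. Stat. Assoc.} \textbf{99} 619
\bibitem{Watanabe} Watanabe S 2010 Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory \emph{J. Mach. Learn. Res.} \textbf{11} 3571
\bibitem{BEM} Bayati M, Erdogdu M A and Montanari A 2013 Estimating LASSO risk and noise level \emph{Adv. Neural Inf. Process. Syst.} \textbf{26}
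\bibitem{RM} Rahnama Rad K and Maleki A 2020 A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation \emph{J. R. Stat. Soc. B} \textbf{82} 965
\bibitem{Bellec1} Bellec P C 2020 Out-of-sample error estimate for robust M-estimators with convex penalty, arXiv:2008.11840
\bibitem{Bellec2} Bellec P C 2022 Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$, arXiv:2204.06990
\bibitem{VAMP} Rangan S, Schniter P and Fletcher A K 2019 Vector approximate message passing \emph{IEEE Trans. Inf. Theory} \textbf{65} 6664
\bibitem{GAK} Gerbelot C, Abbara A and Krzakala F 2020 Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices \emph{Proc. Conf. on Learning Theory}
\bibitem{Vilucchio} Vilucchio M, Dandi Y, Pirio Rossignol M, Gerbelot C and Krzakala F 2025 Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003
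\bibitem{Liu} Liu S X, Adhikari T and Pandit P 2026 Precise asymptotics of non-convex M-estimators, arXiv:2611.30798
\bibitem{OS} Obuchi T and Sakata A 2019 Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration, arXiv:1902.10375
\bibitem{MZ} Montanari A and Zhou K 2026 Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model, arXiv:2606.28573
\bibitem{Bereyhi} Bereyhi A, M\"uller R R and Schulz-Baldes H 2019 Statistical mechanics of MAP estimation: general replica ansatz \emph{IEEE Trans. Inf. Theory} \textbf{65} 7896
\bibitem{OpenAI} OpenAI 2026 All-temperature pressure for orthogonally invariant Ising spin glasses, preprint, github.com/openai/math
\bibitem{Tibshirani} Tibshirani R J 2014 Degrees of freedom and model search, arXiv:1402.1920
\bibitem{Mikkelsen} Mikkelsen F R and Hansen N R 2016 Degrees of freedom for piecewise Lipschitz estimators, arXiv:1601.03524
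\bibitem{Tian} Tian Harris X 2016 Prediction error after model search, arXiv:1610.06107
\bibitem{Ultra} Panchenko D 2013 The Parisi ultrametricity conjecture \emph{Ann. Math.} \textbf{177} 383
\bibitem{Book} Panchenko D 2013 \emph{The Sherrington--Kirkpatrick Model} (New York: Springer)
\bibitem{Multi} Panchenko D 2015 The free energy in a multi-species Sherrington--Kirkpatrick model \emph{Ann. Probab.} \textbf{43} 3494
\bibitem{MP} M\'ezard M and Parisi G 1991 Replica field theory for random manifolds \emph{J. Phys. I} \textbf{1} 809
\bibitem{OMH} Onatski A, Moreira M J and Hallin M 2013 Asymptotic power of sphericity tests for high-dimensional data \emph{Ann. Stat.} \textbf{41} 1204
\bibitem{Dicker} Dicker L H 2014 Variance estimation in high-dimensional linear models \emph{Biometrika} \textbf{101} 269
\end{thebibliography}

\end{document}
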